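\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bI}{\bar{\mathcal{I}}}
\newcommand{\bJ}{\bar{\mathcal{J}}}
\newcommand{\bT}{\bar{\mathcal{T}}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mv}{\textsf{matvec}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Construction of hierarchical matrices without nested bases\\
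from matrix-vector multiplication in $\Or(n\log n)$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every $n\times n$ hierarchical matrix with blocks of rank $k$ can be constructed from $\Or(k\log n)$ matrix-vector multiplications and $\Or(nk^2\log n)$ extra operations, under weak or strong admissibility. For fixed $k$, this cost is proportional to the size of the output. The peeling algorithm of Lin, Lu and Ying attains it only for matrices with nested bases, and otherwise needs $\Or(nk^2\log^2 n)$ operations. We also give a variant for arbitrary matrices. It has a proven error bound and costs an additional factor $\log(k\log n)$.
\end{abstract}

\section{Introduction}

An unknown matrix $G\in\RR^{n\times n}$ is available through a black box that multiplies a vector by $G$ or by $G^\TT$. One such call is a \mv. The matrix is hierarchical \cite{Hackbusch}: on each of $L=\Or(\log n)$ levels, prescribed off-diagonal blocks have rank at most $k$, exactly or approximately. The task is to find the factors of these blocks and the remaining entries near the diagonal. We count both the \mv s and the extra operations performed outside the black box.

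Lin, Lu and Ying \cite{LLY} solved this problem by peeling. For fixed $k$, their algorithm uses $\Or(\log n)$ \mv s and $\Or(n\log n)$ extra operations if $G$ is an $\mH^2$-matrix, that is, if its blocks have shared and nested bases. For the general class of $\mH^1$-matrices, and also for uniform $\mH^1$-matrices, the extra cost is $\Or(n\log^2n)$ \cite[Section 2.5]{LLY}. We prove that the smaller cost does not require shared or nested bases.
\begin{itemize}
\item Every $\mH^1$-matrix of rank $k$ is recovered, with probability one, from $\Or(kL)$ \mv s and $\Or(nk^2L)$ extra operations (Theorem~\ref{thm:exact}).
\item For an arbitrary matrix and $0<\beta\le1$, an $\mH^1$-approximation whose Frobenius error is within a factor $\Or((1+\beta)^L)$ of the best is obtained from $\Or(kL/\beta)$ \mv s and $\Or(\beta^{-1}nk^2L\log(2kL/\beta))$ extra operations (Theorem~\ref{thm:robust}).
\end{itemize}
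Neither result assumes that $G$ is symmetric or generic, and neither uses fast matrix multiplication.

\subsection{Motivation and applications}

Green's functions of elliptic operators with rough coefficients have accurate $\mH^1$-approximations \cite{BH}, as do many integral operators. The black box in these applications is often a multigrid or fast multipole method, with cost linear in $n$. All \mv s together then cost $\Or(n\log n)$, and the $\Or(n\log^2n)$ extra operations of peeling dominate the construction. Theorem~\ref{thm:exact} brings the total down to $\Or(n\log n)$.

For fixed $k$, neither bound in that theorem can be improved in general. In the standard geometries the factors to be returned contain $\Theta(nkL)$ numbers. Moreover, exact recovery requires $\Omega(k\log(n/k))$ \mv s already for hierarchically off-diagonal low-rank (HODLR) matrices \cite[Theorem 1.2]{Chen}.

\subsection{Randomized low-rank factorization}

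Individual blocks are treated by standard randomized methods \cite{HMT,WLRT}. A Gaussian matrix is one with independent standard normal entries.

\begin{lemma}\label{lem:lowrank}
Let $A$ have rank at most $k$, and let $R_1,R_2$ be Gaussian with $k$ columns. With probability one, $R_1^\TT$ is injective on the range of $A$, $R_2^\TT$ is injective on the range of $A^\TT$, and
\begin{equation}\label{eq:nystrom}
A=(AR_2)(R_1^\TT AR_2)^\dagger(R_1^\TT A).
\end{equation}
\end{lemma}

\begin{proof}
Let $A=UV$ be a full-rank factorization. Almost surely $R_1^\TT U$ has full column rank and $VR_2$ has full row rank. Then $(R_1^\TT AR_2)^\dagger=(VR_2)^\dagger(R_1^\TT U)^\dagger$, which gives \eqref{eq:nystrom}.
\end{proof}

Throughout, $\norm{\cdot}$ is the Frobenius norm. If $X,Y$ are fixed, $\Omega$ is Gaussian, and $\Omega_0$ is Gaussian of size $k\times(2k+1)$, then
\begin{equation}\label{eq:gauss}
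\EE\norm{X\Omega Y}^2=\norm{X}^2\norm{Y}^2,\qquad \EE\norm{\Omega_0^\dagger}^2=1 .
\end{equation}
The second identity is the expected trace of an inverse Wishart matrix; see \cite[Section 10.1]{HMT}.

\subsection{Cancellation of the coarse levels}

Consider a one-dimensional example. The index set is bisected repeatedly, and each block between two sibling intervals has the form $uv^\TT$. On level $l$, peeling applies $G$ to a test vector $x$ and subtracts the contribution $u(v^\TT x)$ of every coarser block. Each row meets $l-1$ such blocks, so the subtractions cost $n(1+2+\cdots+(L-1))$ in total. This is the source of the second logarithm.

There would be nothing to subtract if $v^\TT x=0$ for all coarser blocks. However, a test vector cannot simply be projected to satisfy these equations. Projection destroys the zero pattern that separates the blocks of level $l$. It may also destroy information: a coarse block and a fine block can have the same vector $v$.

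We enforce the equations by a sparse correction. Suppose that each block owns at most one \emph{pivot} among its columns. Suppose also that, for every $l$ and $x$, some vector $y$ supported on the pivots of the levels above $l$ satisfies $v^\TT(x-y)=0$ for all blocks of those levels. On an interval of level $l$, the product $G(x-y)$ then depends only on nearby entries of $x-y$. There are $\Or(2^l)$ coarser pivots, so an average interval has $\Or(1)$ of them nearby. If the nearby parts of their columns are known, the effect of $y$ is removed in $\Or(n)$ operations. Taking $x$ to be supported on the pivots of level $l$ reveals the nearby parts of those columns, and the process continues.

The pivots cannot be chosen from the top down. Let a coarse block have $v=e_1+e_2$, and let a finer block, whose columns include $1$ but not $2$, have $v=e_1$. Then the coarse block must take pivot $2$. We therefore learn the row spaces in advance, on a compressed copy of $G$, and assign the pivots from the bottom up.

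\subsection{Related works}

Peeling was developed further by Martinsson \cite{Martinsson}, and Levitt and Martinsson \cite{Coloring} reduced its number of \mv s by graph coloring. These algorithms subtract all coarser levels from each product. To our knowledge, no bound below $\Or(nk^2\log^2n)$ has been published for the extra cost of constructing a general $\mH^1$- or HODLR matrix from \mv s. With nested bases, $\Or(k)$ \mv s suffice for exact recovery \cite{Linear,Yesypenko}, and $\Or(k\log n)$ suffice for quasi-optimal approximation \cite{Amsel,Yesypenko}. Viewing an $\mH^1$-matrix as an $\mH^2$-matrix of rank $\Or(k\log n)$ leads again to the cost $nk^2\log^2n$.

The closest predecessor of our approach is the recursive projection of Halikias and Townsend \cite{HT}. For HODLR matrices, they replace subtraction by test vectors orthogonal to the factors already found, and they treat a non-generic matrix as the sum of a generic one and one with nested bases. The idea of such test vectors is theirs. Our contribution is to produce and decode them at a cost per entry that does not grow with the depth.

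Whether errors accumulate during peeling was asked in \cite{LLY}. For HODLR matrices, Chen et al.\ \cite{Chen} obtained the approximation factor $(1+\beta)^L$ from $\Or(kL/\beta^3)$ \mv s. Bhatt, Alexanderian and Chen \cite{Bhatt} control the error when the ranks are chosen adaptively. Both works subtract the coarser levels explicitly. Our level-by-level error recursion follows \cite{Chen}. Theorem~\ref{thm:robust} loses a constant factor in accuracy relative to that work, but has a smaller extra cost and covers strong admissibility.

Several tools are borrowed. Pivot columns are a form of skeleton approximation \cite{GTZ}, and elimination along a tree goes back to nested dissection \cite{George}. Section~\ref{sec:robust} uses fast random embeddings \cite{AC}, scalar weights on boxes as in tagging \cite{Tagging}, and Gaussian vectors confined to a subspace as in discrepancy minimization \cite{LovettMeka}.

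\section{Algorithm}\label{sec:exact}

We fix the geometry, prepare two procedures, and then assemble the algorithm for blocks of exact rank. Real arithmetic, comparisons and random samples have unit cost.

\subsection{Geometric setup and notations}

The index set is the only box on level $0$. Each box on a level $l<L$ is divided into $b\ge2$ children of equal size, so level $l$ has $b^l$ boxes of size $n_l=n/b^l$. We assume $L\ge1$ and $k\le n_L=\Or(k)$.

Each level carries a symmetric and reflexive neighbor relation, and the parents of neighbors are neighbors. We use three lists, the last two for $l\ge1$.
\begin{itemize}
\item $\NL(\mI)$ contains the neighbors of $\mI$. It has at most $\nu$ members.
\item $\EL(\mI)$ contains the children of the neighbors of the parent of $\mI$. It has at most $t=b\nu$ members.
\item $\IL(\mI)=\EL(\mI)\setminus\NL(\mI)$ is the interaction list.
\end{itemize}
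All three define symmetric relations. HODLR matrices have $b=2$ and $\nu=1$. Strong admissibility on a $d$-dimensional grid, periodic or not, has $b=2^d$ and $\nu=3^d$. To start at a later level, as in \cite{LLY}, one declares all boxes of each earlier level to be neighbors. Implied constants depend only on $b$, $\nu$ and the bound on $n_L/k$.

A box shares a list $\EL(\cdot)$ with fewer than $t^2$ other boxes. We may therefore color each level greedily with $t^2$ colors so that the members of any $\EL(\mI)$ have distinct colors.

\subsection{Hierarchical matrices}

A pair $(\mI,\mJ)$ is \emph{admissible} if $\mJ\in\IL(\mI)$. Let $G^{(l)}$ agree with $G$ on the admissible pairs of level $l$, let $D^{(l)}$ agree with $G$ on the neighboring pairs of level $l$, and let both vanish elsewhere. Since $D^{(0)}=G$ and $D^{(l-1)}=G^{(l)}+D^{(l)}$,
\begin{equation}\label{eq:decomp}
G=G^{(1)}+\cdots+G^{(l)}+D^{(l)},\qquad 0\le l\le L.
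\end{equation}

\begin{defn}
The class $\mH^1(k)$ consists of the matrices whose admissible blocks all have rank at most $k$. A representation of such a matrix consists of $D^{(L)}$ and a factorization of each admissible block with inner dimension at most $k$.
\end{defn}

\subsection{Cancellation algorithm: outline and preparation}

Let $G\in\mH^1(k)$. We split the levels at a level $\lambda$ close to $L$ and proceed in four steps.
\begin{enumerate}
\item \emph{Compression.} Find the row spaces of the blocks of levels $1,\dots,\lambda$ in a reduced set of coordinates.
\item \emph{Pivoting.} Assign $\Or(k)$ of these coordinates to each box.
\item \emph{Extraction.} Recover the nearby parts of the pivot columns.
\item \emph{Assembly.} Form the blocks of levels $1,\dots,\lambda$, and peel the few remaining levels.
\end{enumerate}

\subsubsection{Peeling a range of levels}

The first procedure is the peeling of \cite{LLY}, with one Gaussian matrix $R\in\RR^{n\times k}$ serving all levels. Let $R_{l,c}$ agree with $R$ on the boxes of level $l$ and color $c$, and vanish on the other rows. Let $R_{L+1,c}\in\RR^{n\times n_L}$ equal the identity on each leaf of color $c$, and vanish on the other rows.

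\begin{lemma}\label{lem:peel}
Suppose that the products of $D^{(\lambda)}$ and its transpose with all $R_{l,c}$, $\lambda<l\le L+1$, are given. With probability one, the factored blocks of $G^{(\lambda+1)},\dots,G^{(L)}$ and the matrix $D^{(L)}$ can be computed in $\Or(nk^2(L-\lambda+1)^2)$ operations.
\end{lemma}

\begin{proof}
For $l=\lambda+1,\dots,L$, subtract the levels already found to obtain $D^{(l-1)}R_{l,c}$. If $(\mI,\mJ)$ is admissible on level $l$ and $\mJ$ has color $c$, the rows $\mI$ of this product equal $G(\mI,\mJ)R(\mJ,:)$. The transposed products give $R(\mI,:)^\TT G(\mI,\mJ)$. Lemma~\ref{lem:lowrank} holds almost surely for all blocks at once, so \eqref{eq:nystrom} gives their factors. Finally, the products $D^{(L)}R_{L+1,c}$ contain the blocks of $D^{(L)}$. There are $\Or(k(L-\lambda+1))$ vectors, and each costs $\Or(nk(L-\lambda+1))$.
\end{proof}

If only the admissible blocks are wanted, the matrices $R_{L+1,c}$ and the upper bound on the leaf size are not needed.

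\subsubsection{Nested pivots}

The second procedure works in reduced coordinates. Give each box of level $\lambda$ its own set of $w$ coordinates, for a total of $\bar n=wb^\lambda$. For a box $\mJ$ of level at most $\lambda$, let $\bJ$ be the set of coordinates belonging to the boxes inside $\mJ$.

Suppose that each box $\mJ$ of levels $1,\dots,\lambda$ has a matrix $M_\mJ$ with $\bar n$ columns and at most $\kappa=tk$ rows, whose columns outside $\bJ$ vanish. The matrix of the root has no rows. Let $M_{\le l}$ be obtained by stacking the $M_\mJ$ of all levels up to $l$.

\begin{lemma}\label{lem:pivots}
There are disjoint sets $\Pi_\mJ\subseteq\bJ$ with $|\Pi_\mJ|\le\kappa$ and the following property. For every $l\le\lambda$, the union $\Pi_{\le l}$ of the sets of levels up to $l$ indexes a basis of the column space of $M_{\le l}$.
\end{lemma}

\begin{proof}
We use a deletion rule. Let $N$ be the space of linear relations among a set of columns. If restriction to a subset $\Sigma$ of their indices maps $N$ bijectively onto $\RR^\Sigma$, then deleting $\Sigma$ leaves a basis of their span. Indeed, surjectivity expresses each deleted column through the remaining ones, and injectivity makes the remaining ones independent.

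List the boxes as $\mJ_1,\dots,\mJ_s$ in order of increasing level, and let $M^j$ be the stack of the first $j$ matrices. Let $\Pi^s$ index any column basis of $M^s$. Given a column basis $\Pi^j$ of $M^j$, the same columns span the column space of $M^{j-1}$. Their space of relations is
\[
N=\{z:\ \operatorname{supp}z\subseteq\Pi^j,\ M^{j-1}z=0\}.
\]
If $z\in N$ and $M_{\mJ_j}z=0$, then $M^jz=0$ and hence $z=0$. Thus $M_{\mJ_j}$ is injective on $N$. It follows that $\dim N\le\kappa$ and that restriction to $\bJ_j$ is injective on $N$. We can therefore apply the deletion rule with a set $\Pi_{\mJ_j}\subseteq\Pi^j\cap\bJ_j$ of size $\dim N$. This gives a column basis $\Pi^{j-1}=\Pi^j\setminus\Pi_{\mJ_j}$ of $M^{j-1}$. Since $\Pi^0$ is empty, $\Pi^j=\Pi_{\mJ_1}\cup\dots\cup\Pi_{\mJ_j}$ for every $j$.
\end{proof}

For $x\in\RR^{\bar n}$, the lemma gives a unique vector $C_lx$ with
\begin{equation}\label{eq:correction}
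\operatorname{supp}(C_lx)\subseteq\Pi_{\le l},\qquad M_{\le l}(x-C_lx)=0 .
\end{equation}
We call it the \emph{correction} of $x$. In particular, $C_0=0$.

\begin{lemma}\label{lem:tree}
Put $q=kL$ and assume $w=\Or(q)$. The sets $\Pi_\mJ$ can be computed in $\Or(Lb^\lambda q^3)$ operations. For any $l$, the corrections of $\Or(q)$ vectors can be computed in $\Or(b^\lambda q^3)$ operations.
\end{lemma}

\begin{proof}
We maintain a set $\Pi$ of columns and a set of active boxes. For a box $\mT$, let $K_\mT$ be the space of vectors supported on $\Pi\cap\bT$ and annihilated by $M_\mJ$ for every active $\mJ\subseteq\mT$. Let $N_\mT\subseteq K_\mT$ be the subspace annihilated by all active $M_\mJ$. Boxes disjoint from $\mT$ impose no condition, and the proper ancestors of $\mT$ impose at most $\kappa\lambda$. Hence
\begin{equation}\label{eq:dim}
\dim K_\mT\le\kappa\lambda+\dim N_\mT .
\end{equation}

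Above level $\lambda$, the space $K_\mT$ is the direct sum of the spaces of the children, intersected with $\ker M_\mT$ if $\mT$ is active. The \emph{record} of $\mT$ holds a basis of $K_\mT$ expressed in the bases of the children, or in unit vectors on level $\lambda$. It also holds the values $M_\mJ z$ for each basis vector $z$ and each proper ancestor $\mJ$. As long as the dimensions are $\Or(q)$, each of the following costs $\Or(q^3)$: computing a record from those of the children, finding $N_\mT$ from the record, and rewriting $\Or(q)$ vectors of $K_\mT$ in the bases of the children. Let $s(\mT)$ count the boxes of levels up to $\lambda$ contained in $\mT$. Then $\sum_\mT s(\mT)=\Or(Lb^\lambda)$.

\emph{Initial basis.} Activate all boxes and let $\Pi$ contain all columns. Visit the boxes with children before parents. At $\mT$, compute its record, expand a basis of $N_\mT$ into coordinates, and apply the deletion rule by Gaussian elimination. Then recompute the records inside $\mT$. Afterwards $N_\mT=0$, so $\dim K_\mT\le\kappa\lambda$. Consequently, no space met during a visit has dimension above $\max(w,b\kappa\lambda)$, and the visit costs $\Or(s(\mT)q^3)$. After the root has been visited, $\Pi$ is a column basis.

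\emph{Assignment.} Take the boxes in the reverse order used in Lemma~\ref{lem:pivots}. Deactivate $\mJ$ and recompute the records from $\mJ$ to the root. The space at the root is now the space $N$ of that proof. Since $\dim N\le\kappa$, \eqref{eq:dim} bounds all dimensions by $\kappa(\lambda+1)$. Expand a basis of $N$ along the path to $\mJ$ and then throughout $\mJ$. This gives its restriction to $\bJ$, from which Gaussian elimination selects $\Pi_\mJ$. Delete these columns and recompute the records inside $\mJ$ and on the path. The cost is $\Or((s(\mJ)+L)q^3)$, and summation proves the first claim.

\emph{Corrections.} Compute the records with $\Pi=\Pi_{\le l}$ and with the levels up to $l$ active. All $N_\mT$ vanish. Consider the vectors supported on $\bT$ that agree with $x$ on $\bT\setminus\Pi$ and are annihilated by $M_\mJ$ for every active $\mJ\subseteq\mT$. The restriction of $x-C_lx$ is such a vector, so they form a nonempty translate of $K_\mT$.

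Going upward, find one member $z_\mT$ as follows. Sum the members chosen for the children, and add a combination of their basis vectors to enforce $M_\mT z_\mT=0$ if $\mT$ is active. On level $\lambda$, use the restriction of $x$ and the unit vectors of $\Pi\cap\bT$ instead. Store only the coefficients and the values $M_\mJ z_\mT$ for the ancestors $\mJ$. A downward pass accumulates the coefficients and produces the member at the root, which is $x-C_lx$. For $\Or(q)$ vectors, both passes cost $\Or(q^3)$ per box.
\end{proof}

\subsection{Cancellation algorithm: details}

Put $h=\lceil3\log_bL\rceil$ and $\lambda=L-h$. If $L$ is bounded, Lemma~\ref{lem:peel} applied to $D^{(0)}=G$ already has the desired cost. We may thus assume $h\ge1$ and $\lambda\ge1$. Then
\begin{equation}\label{eq:small}
b^\lambda\le\frac{n}{kL^3},\qquad h^2=\Or(L).
\end{equation}

\subsubsection{Compression}

Let $W$ consist of the columns of $R$, followed by those of all $R_{l,c}$ with $\lambda<l\le L+1$. It has $w=\Or(kh)$ columns. Let $S\in\RR^{n\times\bar n}$ be block diagonal, with one block $W(\mT,:)$ for each box $\mT$ of level $\lambda$. Let $Z\in\RR^{\bar n\times w}$ be a stack of $b^\lambda$ identity matrices, and let $Z_0$ be its first $k$ columns. Then
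\[
SZ=W,\qquad SZ_0=R .
\]

The matrix $S$ can be applied in $\Or(nk)$ operations. On a leaf $\mI$, the vector $Sx$ is a subvector of $x$ plus $R(\mI,:)\xi_\mI$. Here $\xi_\mI\in\RR^k$ is a sum of subvectors of $x$, one for each box containing $\mI$ on the levels $\lambda,\dots,L$. These sums are accumulated down the tree with $k$ additions per box. Reversing the computation applies $S^\TT$ at the same cost.

Define $F=GS$ and $\bar G=S^\TT GS$. For an admissible pair of level at most $\lambda$,
\[
F(\mI,\bJ)=G(\mI,\mJ)S(\mJ,\bJ),\qquad
\bar G(\bI,\bJ)=S(\mI,\bI)^\TT F(\mI,\bJ).
\]
The columns of $R(\mI,:)$ lie in the range of $S(\mI,\bI)$. By Lemma~\ref{lem:lowrank}, $S(\mI,\bI)^\TT$ is therefore injective on the range of $G(\mI,\mJ)$. Hence $F(\mI,\bJ)$ and $\bar G(\bI,\bJ)$ have the same row space, of dimension at most $k$.

Recover the admissible blocks of $\bar G$ by peeling from level $0$, with a new Gaussian matrix. This gives for each pair a matrix $V_{\mI\mJ}$ with at most $k$ rows that span this row space.

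\emph{Complexity analysis.} There are $\Or(kL)$ products with $\bar G$ or $\bar G^\TT$, each costing one \mv\ and $\Or(nk)$ operations. Peeling costs $\Or(\bar nk^2L^2)$, and $\bar n=\Or(nh/L^3)$ by \eqref{eq:small}. The total is $\Or(nk^2L)$.

\subsubsection{Pivoting}

Let $M_\mJ$ be the stack of the $V_{\mI\mJ}$ with $\mI\in\IL(\mJ)$, extended by zero outside $\bJ$, and compute the pivots. By \eqref{eq:correction}, every admissible pair of level at most $l$ satisfies
\begin{equation}\label{eq:cancel}
F(\mI,\bJ)\,(x-C_lx)(\bJ)=0\qquad\text{for all }x.
\end{equation}

\emph{Complexity analysis.} Below we need $\Or(L)$ groups of corrections, each with $\Or(kL)$ vectors. By Lemma~\ref{lem:tree} and \eqref{eq:small}, these and the pivots cost $\Or(b^\lambda k^3L^4)=\Or(nk^2L)$.

\subsubsection{Extraction}

On level $l=1,\dots,\lambda$, we compute and store
\begin{equation}\label{eq:stored}
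F(\mI,\tau)\qquad\text{for $\mI$ on level $l$},\quad \mJ\in\EL(\mI),\quad\tau\in\Pi_\mJ .
\end{equation}
The earlier levels have already supplied $F(\mI,\tau)$ for every $\tau\in\Pi_{\le l-1}\cap\bJ$ with $\mJ\in\EL(\mI)$. To see this, note that the box owning $\tau$ is a proper ancestor of $\mJ$. Since the parents of $\mI$ and $\mJ$ are neighbors, that box is a neighbor of an ancestor of $\mI$. The required entries were stored for this ancestor.

Fix a color $c$ and an index $a\le\kappa$. Let $x$ be the sum of the unit vectors at the $a$th pivots, where they exist, of the boxes of level $l$ and color $c$. Put $y=C_{l-1}x$ and compute $F(x-y)$. By \eqref{eq:decomp} and \eqref{eq:cancel}, on a box $\mI$ of level $l$ only the boxes in $\EL(\mI)$ contribute to this product. At most one of them has color $c$. If $\mJ$ is that box, then
\begin{equation}\label{eq:extract}
F(\mI,\bJ)x(\bJ)=\bigl[F(x-y)\bigr](\mI)+\sum_{\mT\in\EL(\mI)}F(\mI,\bT)\,y(\bT).
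\end{equation}
The sum involves only stored entries, because $y$ is supported on $\Pi_{\le l-1}$. The left side is $F(\mI,\tau)$ for the $a$th pivot $\tau$ of $\mJ$. Running through all $c$ and $a$ gives \eqref{eq:stored}.

\emph{Complexity analysis.} There are at most $\kappa b^l$ pivots in $\Pi_{\le l-1}$. Each occurs in \eqref{eq:extract} for at most $t$ boxes $\mI$, each with $n_l$ rows. The sums therefore cost $\Or(\kappa b^ln_l)=\Or(nk)$ per vector, however the pivots are distributed. Each level uses at most $t^2\kappa$ vectors. All levels together take $\Or(kL)$ \mv s and $\Or(nk^2L)$ operations.

\subsubsection{Assembly}

For an admissible pair on level $l\le\lambda$, \eqref{eq:cancel} gives
\begin{equation}\label{eq:samples}
G(\mI,\mJ)R(\mJ,:)=F(\mI,\bJ)Z_0(\bJ,:)=F(\mI,\bJ)\,(C_lZ_0)(\bJ,:).
\end{equation}
The right side involves only stored entries. Next, put $Y=C_\lambda Z$ and compute $F(Z-Y)$. For a box $\mI$ of level $\lambda$, \eqref{eq:decomp} and \eqref{eq:cancel} give
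\begin{equation}\label{eq:near}
(D^{(\lambda)}W)(\mI,:)=\bigl[F(Z-Y)\bigr](\mI,:)+\sum_{\mT\in\NL(\mI)}F(\mI,\bT)\,Y(\bT,:).
\end{equation}
Again the sum involves only stored entries.

Repeat the pivoting, the extraction, \eqref{eq:samples} and \eqref{eq:near} for $G^\TT$, whose compressed copy is $\bar G^\TT$. Each block of level at most $\lambda$ has now been sampled from both sides, so \eqref{eq:nystrom} gives its factors. We also have $D^{(\lambda)}W$ and $(D^{(\lambda)})^\TT W$. By the choice of $W$, these contain the input of Lemma~\ref{lem:peel}, which supplies the remaining levels and $D^{(L)}$.

\emph{Complexity analysis.} By the count used for \eqref{eq:extract}, formula \eqref{eq:samples} costs $\Or(nk^2)$ per level, as does \eqref{eq:nystrom}. Formula \eqref{eq:near} takes $w=\Or(kh)$ \mv s and $\Or(nk^2h)$ operations. Lemma~\ref{lem:peel} costs $\Or(nk^2h^2)=\Or(nk^2L)$.

\medskip
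The test vectors of the last two steps depend only on the outcome of the first two. Randomness has entered only through finitely many applications of Lemma~\ref{lem:lowrank}. We have proved the following.

\begin{theorem}\label{thm:exact}
For every $G\in\mH^1(k)$, the cancellation algorithm returns a representation of $G$ with probability one. It uses $\Or(kL)$ \mv s, issued in two batches, and $\Or(nk^2L)$ extra operations.
\end{theorem}

\begin{remark}
If $G$ is a uniform $\mH^1$-matrix of rank $k$, the shared basis of a box is found by elimination on the $\Or(k)$ columns of the factors attached to it. This costs $\Or(nk^2)$ per level, so the uniform representation is obtained within the same bounds.
\end{remark}

\section{A variant with error control}\label{sec:robust}

The pivots above may be badly conditioned. For inexact ranks we therefore cancel only the levels that lie far above the current one, and we subtract the others. Let $G$ now be arbitrary, and put
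\[
\OPT=\min_{H\in\mH^1(k)}\norm{G-H}.
\]
A minimizer $H$ is obtained by truncating the singular value decomposition of each admissible block. Write $E=G-H$, and write $A_B=A(\mI,\mJ)$ for a matrix $A$ and a pair $B=(\mI,\mJ)$. As usual, we charge $\Or(sk^2)$ for a QR or singular value decomposition of an $s\times\Or(k)$ matrix. Fix $0<\beta\le1$ and set
\[
p=2k+1,\qquad \rho=2+\lceil8t/\beta\rceil,\qquad \gamma=\frac2{\rho-2}\le\frac{\beta}{4t}.
\]
Bases with fewer than $p$ columns are padded with zeros when used as test matrices.

\subsection{Probing with random weights}

Let $A$ have its rows and its columns partitioned according to the tree, possibly with different box sizes. Let $\wh A$ be supported on the admissible blocks of levels less than $l$, and put $\Delta=A^{(1)}+\dots+A^{(l-1)}-\wh A$.

Divide the admissible pairs $(\mI,\mJ)$ of level $l$ into at most $t^4$ classes according to the colors of $\mI$ and $\mJ$. If $B=(\mI,\mJ)$ and $B'=(\mI',\mJ')$ are distinct members of a class $\mC$, then $\mI'\ne\mI$ and $\mJ'\notin\EL(\mI)$. Give each $B\in\mC$ a test matrix $\Omega_B$ with rows indexed by $\mJ$. For $\theta\in\RR^\mC$, let $X(\theta)$ equal $\theta_B\Omega_B$ on these rows and vanish elsewhere. Then
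\begin{equation}\label{eq:probe}
Y_B(\theta):=\bigl[(A-\wh A)X(\theta)\bigr](\mI,:)
=\theta_BA_B\Omega_B+\sum_{B'\ne B}\theta_{B'}\Delta(\mI,\mJ')\Omega_{B'} .
\end{equation}
Given an orthogonal projector $P$ on $\RR^\mC$, draw independent centered normal vectors $\theta^1,\dots,\theta^\rho$ with covariance $I-P$. The \emph{probing estimate} of $A_B\Omega_B$ is
\[
\wh Y_B=\frac{\sum_a\theta^a_B\,Y_B(\theta^a)}{\sum_a(\theta^a_B)^2}.
\]

\begin{lemma}\label{lem:probe}
If $P_{BB}\le1/\rho$, then for every fixed matrix $K$,
\[
\EE\norm{(\wh Y_B-A_B\Omega_B)K}^2\le\gamma\sum_{B'\ne B}\norm{\Delta(\mI,\mJ')\Omega_{B'}K}^2 .
\]
If $P=0$, the estimate is unbiased.
\end{lemma}

\begin{proof}
Put $\pi=P_{BB}$. The coordinates of $\theta^a$ other than $B$ can be written as $c\,\theta_B^a+\xi^a$, where $c_{B'}=-P_{B'B}/(1-\pi)$. The vector $\xi^a$ is centered, is independent of $\theta^a_B$, and has covariance at most $I$. Since $P^2=P$, we have $\norm{c}^2=\pi/(1-\pi)$. By \eqref{eq:probe}, the error to be bounded is
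\[
\sum_{B'\ne B}(c_{B'}+\zeta_{B'})\,\Delta(\mI,\mJ')\Omega_{B'}K,
\qquad \zeta=\frac{\sum_a\theta_B^a\xi^a}{\sum_a(\theta_B^a)^2}.
\]
The vector $\zeta$ is centered. Its covariance is at most $I$ times
\[
\EE\Bigl[\sum_a(\theta^a_B)^2\Bigr]^{-1}=\frac1{(1-\pi)(\rho-2)}.
\]
Applying the Cauchy--Schwarz inequality to the part containing $c$ gives the claim with the constant
\[
\frac{\pi}{1-\pi}+\frac1{(1-\pi)(\rho-2)}\le\frac2{\rho-2}.
\]
If $P=0$, then $c=0$.
\end{proof}

\subsection{Peeling with averaged samples}

One level of \emph{averaged peeling} uses $P=0$. Probe $A$ with independent Gaussian matrices $\Omega_B$ having $p$ columns, and let $Q_B$ be an orthonormal basis of the range of $\wh Y_B$. Then probe $A^\TT$ with the $Q_B$ to obtain estimates $\wh Z_B$ of $A_B^\TT Q_B$. The new blocks are $Q_B\wh Z_B^\TT$.

\begin{lemma}\label{lem:avg}
Let $\sigma_B$ be the distance from $A_B$ to the matrices of rank at most $k$. Let $\Delta_+$ be the error after the blocks of level $l$ have been included. Conditionally on the earlier levels,
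\[
\EE\norm{\Delta_+}^2\le(1+\beta/2)\norm{\Delta}^2+2\sum_{B\text{ on level }l}\sigma_B^2 .
\]
\end{lemma}

\begin{proof}
Let $V$ hold the first $k$ right singular vectors of $A_B$. Put $T=A_B(I-VV^\TT)$ and $K=(V^\TT\Omega_B)^\dagger$. Then
\[
A_B-\wh Y_BKV^\TT=T-T\Omega_BKV^\TT-(\wh Y_B-A_B\Omega_B)KV^\TT .
\]
The first term on the right is orthogonal to the other two, and the third has mean zero given the test matrices. Moreover, $K$ is independent of $T\Omega_B$ and of every $\Omega_{B'}$ with $B'\ne B$. By \eqref{eq:gauss} and Lemma~\ref{lem:probe},
\[
\EE\norm{(I-Q_BQ_B^\TT)A_B}^2\le\EE\norm{A_B-\wh Y_BKV^\TT}^2\le2\sigma_B^2+\gamma\norm{\Delta(\mI,:)}^2 .
\]
The second probe adds an orthogonal error of mean square at most $\gamma\norm{\Delta(:,\mJ)}^2$. Each box occurs in at most $t$ pairs on either side, and $2t\gamma\le\beta/2$.
\end{proof}

\emph{Complexity analysis.} If $A$ has order $N$, one level takes $\Or(\rho k)$ products and $\Or(\rho Nk^2L)$ operations. We can afford this on all levels of a compressed matrix, but only on a few levels of $G$.

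\subsection{Fast extraction}

Let $g$ be the least integer with $b^g\ge t\rho p^2L^2$. Let $w=\lceil C_0p^2\log^3(2n)\rceil$ for a sufficiently large constant $C_0$. In this section, $\lambda$ is the largest level with $n_\lambda\ge wLb^{2g}$, or $0$ if there is none. Since $\log n=\Or(L+\log k)$,
\begin{equation}\label{eq:params}
g+\log n_\lambda+(L-\lambda)=\Or(\Lambda),\qquad\text{where }\Lambda=\log(2kL/\beta).
\end{equation}
Assume for now that $\lambda\ge1$, and put $\bar n=wb^\lambda$. Then $\bar nL\le n$ and $b^{\lambda+2g}\le n$. From here on, products of a block with a block diagonal matrix use the appropriate diagonal part of that matrix.

\begin{lemma}\label{lem:embed}
There is a random $S\in\RR^{n\times\bar n}$, block diagonal over level $\lambda$, such that $\EE SS^\TT=I$ and such that $S$ and $S^\TT$ can be applied in $\Or(n\Lambda)$ operations. Fix, for each admissible pair of level at most $\lambda$, a subspace of dimension at most $p$ supported in one of its boxes. With probability at least $0.99$, all vectors $v$ in these subspaces satisfy $\norm{v}\le\sqrt2\,\norm{S^\TT v}$.
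\end{lemma}

\begin{proof}
We use the randomized Hadamard transform of \cite{AC}. On each box, $S^\TT$ pads its input to the next power of two $N$, multiplies by random signs, and applies the orthogonal Walsh--Hadamard matrix. It then samples $w$ coordinates independently and uniformly, and scales by $\sqrt{N/w}$. The mean and the cost follow directly.

Fix a unit vector in one box of level $\lambda$. By Hoeffding's inequality, all its transformed coordinates have square $\Or(\log(2n)/N)$. Applying the inequality again to the sampling shows that its squared norm is preserved to within $1/(2p)$. The failure probability is below any prescribed negative power of $2n$ if $C_0$ is large enough.

Restrict each given subspace to each box of level $\lambda$, and choose an orthonormal basis $(v_i)$ of the restriction. Apply the estimate to all $v_i$ and all $(v_i\pm v_j)/\sqrt2$ with $i\ne j$. There are polynomially many such vectors. Every entry of the Gram matrix of the $S^\TT v_i$ is then within $1/(2p)$ of the corresponding entry of $I$, so its least eigenvalue is at least $1/2$. Summing over the boxes proves the claim.
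\end{proof}

The next lemma takes the place of the pivots.

\begin{lemma}\label{lem:fast}
Let $F=GS$ for any realization of this $S$. Suppose that for each admissible pair $B=(\mI,\mJ)$ of level at most $\lambda$ we are given a matrix $V_B$ with at most $p$ orthonormal columns and rows indexed by $\bJ$. With $\Or(\rho kL)$ \mv s and $\Or(\rho nk^2L\Lambda)$ operations, one can compute matrices $U_B$ such that
\[
\EE\sum_B\norm{F_B-U_BV_B^\TT}^2\le(1+\beta/2)^\lambda\sum_B\norm{F_B(I-V_BV_B^\TT)}^2 .
\]
\end{lemma}

\begin{proof}
Proceed through $l=1,\dots,\lambda$. Probe $F$ with $\Omega_B=V_B$, taking for $\wh A$ the blocks $U_BV_B^\TT$ already found. For $l\le g$, use $P=0$.

For $l>g$, fix a class $\mC$ and impose on $\theta$ the linear equations
\begin{equation}\label{eq:constraints}
V_{B'}(\bT,:)^\TT X(\theta)(\bT,:)=0
\end{equation}
for every box $\mT$ of level $l-g$ and every admissible $B'=(\mI',\mJ')$ with $\mJ'\supseteq\mT$. Let $I-P$ be the orthogonal projector onto their solution space. There are at most $tLp^2$ scalar equations per box $\mT$, so $\operatorname{tr}P\le tLp^2b^{l-g}$. Call $B\in\mC$ \emph{exceptional} if $P_{BB}>1/\rho$. The number of exceptional pairs is at most $\rho\operatorname{tr}P\le b^l/L$. They therefore occupy at most $n/L$ rows.

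Probe twice, once with this $P$ and once with $P=0$. Take $U_B$ from the second probe if $B$ is exceptional, and from the first otherwise. In both cases Lemma~\ref{lem:probe} gives
\[
\EE\norm{U_B-F_BV_B}^2\le\gamma\norm{\Delta(\mI,:)}^2 .
\]
The matrices $(U_B-F_BV_B)V_B^\TT$ and $F_B(I-V_BV_B^\TT)$ are orthogonal. Hence
\[
\EE\norm{\Delta_+}^2\le(1+t\gamma)\norm{\Delta}^2+\sum_{B\text{ on level }l}\norm{F_B(I-V_BV_B^\TT)}^2,
\]
and iteration proves the error bound.

There are $\Or(\rho kL)$ test vectors. For each, applying $S$ costs $\Or(n\Lambda)$, and all inner products with the $V_{B'}$ cost $\Or(\bar nkL)=\Or(nk)$. In the first probe, summing \eqref{eq:constraints} over $\mT\subseteq\mJ'$ shows that the blocks of $\wh A$ on levels up to $l-g$ annihilate the vector. Fewer than $g$ levels remain to be subtracted, at cost $\Or(nkg)$. The same bound holds when $l\le g$. In the second probe all levels are subtracted, but only on the exceptional rows, at cost $\Or((n/L)kL)$.

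Finally, $P$ has one diagonal block of order at most $b^g$ for each $\mT$. Over all levels, forming the equations costs $\Or(\bar nk^2L^2)$. Computing the projectors and sampling the weights costs $\Or(b^{3g})$ per box $\mT$, hence $\Or(b^{\lambda+2g})$ in total. Both are within the stated bound.
\end{proof}

\subsection{Construction and error bound}

Let $S_1,S_2,S_3$ be independent copies of the matrix in Lemma~\ref{lem:embed}, and put $\mu=(1+\beta/2)^\lambda$. We write $\lesssim$ for inequality up to a constant. Each use of Markov's inequality below is conditional on the preceding computations and has failure probability $0.01$. In Steps 1--3, sums run over the admissible pairs of level at most $\lambda$. These steps are omitted if $\lambda=0$.

Apply Lemma~\ref{lem:embed} to $S_1$ with the column spaces of the $H_B$, and to $S_2$ with their row spaces. By Markov's inequality, we may also assume
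\[
\norm{ES_2}^2+\norm{S_1^\TT ES_2}^2\lesssim\OPT^2 .
\]

\emph{Step 1: compressed row spaces.} Run averaged peeling on levels $1,\dots,\lambda$ of $\bar G=S_1^\TT GS_2$. Let $V_B$ be an orthonormal basis of the row space of the computed block, and put $P_B^\perp=I-V_BV_B^\TT$. The matrices $S_1^\TT H_BS_2$ have rank at most $k$. Lemma~\ref{lem:avg} and Markov's inequality therefore give $\sum\norm{\bar G_BP_B^\perp}^2\lesssim\mu\OPT^2$. By the embedding property of $S_1$,
\begin{align*}
\norm{G_BS_2P^\perp_B}
&\le\norm{E_BS_2}+\sqrt2\,\norm{S_1^\TT H_BS_2P_B^\perp}\\
&\le\norm{E_BS_2}+\sqrt2\,\norm{S_1^\TT E_BS_2}+\sqrt2\,\norm{\bar G_BP_B^\perp}.
\end{align*}
Thus $\sum\norm{G_BS_2P_B^\perp}^2\lesssim\mu\OPT^2$.

\emph{Step 2: left factors.} Apply Lemma~\ref{lem:fast} to $GS_2$ with these $V_B$. By Markov's inequality, $\sum\norm{G_BS_2-U_BV_B^\TT}^2\lesssim\mu^2\OPT^2$. Let $Q_B$ be an orthonormal basis of the range of $U_B$, and put $T_B=(I-Q_BQ_B^\TT)G_B$. By the embedding property of $S_2$,
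\begin{align*}
\norm{T_B}
&\le\norm{E_B}+\sqrt2\,\norm{(I-Q_BQ_B^\TT)H_BS_2}\\
&\le\norm{E_B}+\sqrt2\,\norm{E_BS_2}+\sqrt2\,\norm{G_BS_2-U_BV_B^\TT}.
\end{align*}
Thus $\sum\norm{T_B}^2\lesssim\mu^2\OPT^2$.

\emph{Step 3: right factors.} The matrix $S_3$ is independent of the $Q_B$. By Lemma~\ref{lem:embed} and Markov's inequality, we may assume that each $S_3^\TT Q_B$ has least singular value at least $1/\sqrt2$, and that $\sum\norm{S_3^\TT T_B}^2\lesssim\mu^2\OPT^2$. Let $V'_B$ be an orthonormal basis of the range of $S_3^\TT Q_B$. Then
\[
\norm{(I-V'_BV_B'^\TT)S_3^\TT G_B}\le\norm{S_3^\TT T_B}.
\]
Apply Lemma~\ref{lem:fast} to $G^\TT S_3$ with these bases, obtaining matrices $U'_B$. By Markov's inequality, $\sum\norm{S_3^\TT G_B-V'_BU_B'^\TT}^2\lesssim\mu^3\OPT^2$. Define
\[
\wh G_B=Q_B(S_3^\TT Q_B)^\dagger V'_BU_B'^\TT .
\]
Since
\[
G_B-\wh G_B=T_B+Q_B(S_3^\TT Q_B)^\dagger\bigl(S_3^\TT G_B-V'_BU_B'^\TT-S_3^\TT T_B\bigr),
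\]
we obtain $\sum\norm{G_B-\wh G_B}^2\lesssim\mu^3\OPT^2$.

\emph{Step 4: remaining levels.} Starting from these blocks, run averaged peeling on levels $\lambda+1,\dots,L$ of $G$. Then estimate the neighboring leaf blocks by probing with $P=0$ and $\Omega_B=I$, subtracting all $L$ levels. With the neighboring pairs divided into classes by color, \eqref{eq:probe} and Lemma~\ref{lem:probe} hold unchanged. This last probe multiplies the expected squared error by at most $1+t\gamma\le2$. Lemma~\ref{lem:avg} and Markov's inequality show that the resulting matrix satisfies
\[
\norm{G-\wh G}^2\lesssim(1+\beta/2)^{3L}\OPT^2\le(1+\beta)^{2L}\OPT^2 .
\]

\emph{Step 5: truncation.} Truncate each admissible block of $\wh G$ to rank $k$. The result $\wh H$ is a closest point to $\wh G$ in $\mH^1(k)$. Therefore
\[
\norm{G-\wh H}\le\norm{G-\wh G}+\norm{\wh G-H}\le2\norm{G-\wh G}+\OPT .
\]

\emph{Complexity analysis.} The steps use $\Or(\rho kL)$ \mv s in total. Step 1 costs $\Or(\rho kL\cdot n\Lambda+\rho\bar nk^2L^2)$. Steps 2 and 3 cost $\Or(\rho nk^2L\Lambda)$, including the products $S_3^\TT Q_B$ and the orthonormalizations. Step 4 treats $\Or(\Lambda)$ levels by \eqref{eq:params}, each at cost $\Or(\rho nk^2L)$. Step 5 works on the factors and costs $\Or(nk^2L)$.

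\medskip
We used Lemma~\ref{lem:embed} three times and Markov's inequality six times, so the failure probability is at most $0.09$. This proves our second result.

\begin{theorem}\label{thm:robust}
For every $G\in\RR^{n\times n}$ and $0<\beta\le1$, the algorithm above returns a representation of a matrix $\wh H\in\mH^1(k)$ such that, with probability at least $0.9$,
\[
\norm{G-\wh H}\le C(1+\beta)^L\min_{H\in\mH^1(k)}\norm{G-H},
\]
where $C$ is a constant. It uses $\Or(kL/\beta)$ \mv s and $\Or(\beta^{-1}nk^2L\log(2kL/\beta))$ extra operations.
\end{theorem}

For fixed $k$ and any fixed $c>0$, this gives the factor $\Or(n^c)$ with $\Or(\log n)$ \mv s and $\Or(n\log n\log\log n)$ operations. The choice $\beta=1/L$ gives a constant factor with $\Or(kL^2)$ \mv s.

\begin{remark}
In \cite{LLY}, each admissible block is assumed to have, for every $\eta>0$, an approximation of rank $r(\eta)=\Or(\log\eta^{-1})$ with relative spectral error $\eta$. For $k=r(\eta)$ this implies $\OPT\le\sqrt{tnL}\,\eta\norm{G}_2$. Take $\beta=1$ and let $\eta$ be a small multiple of $\varepsilon/n^2$. Since $2^L\le n$, Theorem~\ref{thm:robust} then gives $\norm{G-\wh H}_2\le\varepsilon\norm{G}_2$ with $k=\Or(\log(n/\varepsilon))$.
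\end{remark}

\section{Conclusions and future work}

The second logarithm in the cost of peeling comes from subtracting the coarse levels, and it disappears when the test vectors cancel those levels. For fixed rank, every $\mH^1$-matrix can therefore be constructed with $\Or(\log n)$ \mv s and $\Or(n\log n)$ extra operations, the bounds obtained in \cite{LLY} for $\mH^2$-matrices.

The gain is asymptotic. Our algorithms use more \mv s than ordinary peeling by a constant factor, and we have not tested them numerically. Theorem~\ref{thm:exact} concerns exact ranks and exact arithmetic, while Theorem~\ref{thm:robust} controls the error at the price of a factor $\log(kL)$ in the cost. We do not know whether this factor can be removed, or whether the factor $k^2$ in either bound can be reduced to $k$.

\end{document}
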